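# The Limits of True Online TD(λ): Safe Step-Sizes and a Counterexample to Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

True online TD(λ) is regarded as a robust replacement for TD(λ) with accumulating traces, and van Seijen et al. (2016) hypothesized that it dominates the older method. We determine how far its advantage goes. For linear features of norm at most one, call a constant step-size *safe* if, on every data stream, two runs from different initial weights stay within a bounded distance of each other. The safe step-sizes of true online TD(λ) end at $\Theta(\sqrt{(1-\gamma)(1-\gamma\lambda)})$, unless $1-\lambda$ is exponentially small in $1/(1-\gamma)$. For fixed $\lambda<1$ and $\gamma\to1$, the threshold is asymptotic to $\sqrt{2(1-\gamma)(1-\lambda)(1+\lambda)^3}$. At $\lambda=1$ it is $\Theta((1-\gamma)^{1/3})$. For accumulating traces it is $\Theta((1-\gamma)^{1/2}(1-\gamma\lambda)^{3/2})$. All upper bounds come from on-policy divergence on finite Markov reward processes with at most three features. We also show that dominance fails in general, even with optimal tuning. On an undiscounted task with episodes of length $3L$, with the error averaged over all time steps, TD(1) learns in a constant number of episodes. True online TD(λ) needs $\Omega(L/\log L)$ episodes for every constant step-size and every $\lambda$.

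## 1. Introduction

TD(λ) (Sutton, 1988) learns value estimates online and uses an eligibility trace to spread each error over earlier states. With accumulating traces, it can diverge when the trace is long and the step-size is not small. True online TD(λ) (van Seijen and Sutton, 2014; van Seijen et al., 2016) adds two terms to the update equations. With these terms, the weights at each time step are the outcome of a sequence of least-mean-squares updates towards interim λ-returns.

Van Seijen et al. (2016) make two claims for the method. The first is robustness: on their one-state example it is stable for all $\alpha\le1$, whereas accumulating traces are not. The second is dominance: in all their experiments, tuned true online TD(λ) learned at least as fast as tuned TD(λ). We ask how much of each claim holds on all tasks.

For robustness, we find the step-size at which each method stops being stable on every data stream. Except when $\lambda$ is extremely close to 1, the true online threshold exceeds the accumulating one by a factor of order $1/(1-\gamma\lambda)$, the length of the trace. This confirms the advantage and shows that it cannot be larger. The true online threshold still tends to zero as $\gamma\to1$, including at $\lambda=1$. In two regimes we obtain its exact leading constant.

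For dominance, we give a task on which accumulating traces are faster by a factor of nearly the episode length, however true online TD(λ) is tuned. The cause is one of the two added terms. It acts as momentum, and its coefficient can stay above one for many steps.

Section 2 sets up notation, and Section 3 illustrates the momentum effect. Section 4 states the step-size thresholds. Section 5 presents the counterexample to dominance. Related work is discussed in Section 6, and conclusions follow in Section 7. The theorems are proved in the appendices.

## 2. Background

### 2.1 The Two Methods

A *stream* consists of feature vectors $\phi_0,\phi_1,\dots\in\mathbb R^n$ with $\|\phi_t\|\le1$, and rewards $R_1,R_2,\dots$. Norms are Euclidean. A Markov reward process (MRP) with a feature vector for each state generates a stream. An *episode of length $T$* consists of $\phi_0,\dots,\phi_{T-1}$, followed by $\phi_T=0$.

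Given a discount factor $\gamma$, a trace parameter $\lambda\in[0,1]$ and a step-size $\alpha>0$, put $\beta=\gamma\lambda$ and
$$\delta_t=R_{t+1}+\gamma\theta_t^\top\phi_{t+1}-\theta_t^\top\phi_t .$$
*Accumulate TD(λ)* performs the updates
$$\bar e_t=\beta\bar e_{t-1}+\phi_t,\qquad \theta_{t+1}=\theta_t+\alpha\delta_t\bar e_t .$$
*True online TD(λ)* performs the updates
$$e_t=\beta e_{t-1}+\phi_t-\alpha\beta(e_{t-1}^\top\phi_t)\phi_t,$$
$$\theta_{t+1}=\theta_t+\alpha\delta_te_t+\alpha\big((\theta_t-\theta_{t-1})^\top\phi_t\big)(e_t-\phi_t).$$
The last term is called the *δ-correction*. Both traces are zero at the start of a stream or episode, and $\theta_{-1}=\theta_0$.

For $\gamma<1$ we abbreviate
$$h=1-\gamma,\qquad \mu=1-\lambda,\qquad \ell=\frac1{1-\beta},\qquad \kappa=h\ell,\qquad \eta=\alpha\ell .$$
Then $h\le1/\ell$, $\mu\le1/\ell$ and $1-\kappa=\gamma\mu\ell$.

### 2.2 Safe Step-Sizes

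Both methods are affine in the weights. The difference between two runs on the same stream is therefore itself a run with zero rewards.

Fix $\gamma<1$ and $\lambda$. We call $\alpha$ *safe* for a method if $\sup_t\|\theta_t\|<\infty$ for every dimension, every stream with zero rewards and every $\theta_0$. With zero rewards, multiplying all features by $s\le1$ has the same effect on the weights as multiplying $\alpha$ by $s^2$. Hence every step-size below a safe one is safe.

We write $\alpha_{\rm to}(\gamma,\lambda)$ and $\alpha_{\rm acc}(\gamma,\lambda)$ for the suprema of the safe step-sizes of true online TD(λ) and accumulate TD(λ).

## 3. The δ-Correction as Momentum

Put $z_t=\alpha\beta e_{t-1}$, $P_t=I-\alpha\phi_t\phi_t^\top$ and $\Delta_t=\theta_{t+1}-\theta_t$. The true online equations become
$$\alpha e_t=P_tz_t+\alpha\phi_t,\qquad z_{t+1}=\beta(P_tz_t+\alpha\phi_t),\tag{1}$$
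$$\Delta_t=\alpha\delta_te_t+(\phi_t^\top\Delta_{t-1})\,P_tz_t .\tag{2}$$
So each weight change feeds into the next one, even when the TD error is zero.

Consider a single feature, zero rewards and $\gamma=\lambda=1$. The feature equals $1/2$ for a long time and then switches to 1. In the first phase, $z_t$ approaches 2. The switch produces one nonzero TD error, and all later TD errors are zero. Accumulate TD(1) makes one update and then stops.

True online TD(1) keeps moving. At $j$ steps after the switch, (2) multiplies the weight change by nearly $(1-\alpha)(1+(1-\alpha)^j)$. For $\alpha=0.01$ this exceeds $1.4$ for 50 steps, which amplifies the original update more than $10^7$ times.

The effect requires $\|z_t\|>1$. The next proposition gives a range of step-sizes in which this cannot happen.

**Proposition 1.** *Let $0\le\varepsilon<1$. If $\alpha\le2(1-\varepsilon)(1-\beta^2)$, then $\|z_t\|^2\le1-\varepsilon$ on every stream.*

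*Proof.* The case $\beta=0$ is trivial. Otherwise put $u=1-z_t^\top\phi_t$, so that $z_{t+1}=\beta(z_t+\alpha u\phi_t)$. Then
$$\|z_{t+1}\|^2\le\beta^2\big(\|z_t\|^2+2\alpha u-\alpha(2-\alpha)u^2\big)\le\beta^2\Big(\|z_t\|^2+\frac{\alpha}{2-\alpha}\Big).$$
Since $2-\alpha\ge2\beta^2$, this is at most $\beta^2\|z_t\|^2+(1-\varepsilon)(1-\beta^2)$. The claim follows by induction. ∎

## 4. The Largest Safe Step-Size

Throughout this section $0\le\gamma<1$, and $c_*$ and $C$ are positive absolute constants.

### 4.1 True Online TD(λ)

**Theorem 1.**

*(a) For all $\lambda\in[0,1]$,* $\quad\alpha_{\rm to}\ge\frac16\sqrt{(1-\gamma)(1-\gamma\lambda)}$.

*(b) If $1-\lambda\ge e^{-c_*/(1-\gamma)}$, then* $\quad\alpha_{\rm to}\le C\sqrt{(1-\gamma)(1-\gamma\lambda)}$.

*(c) If $1-\lambda\le e^{-5/(1-\gamma)}$, and in particular if $\lambda=1$, then*
$$\tfrac13(1-\gamma)^{1/3}\le\alpha_{\rm to}\le C(1-\gamma)^{1/3}.$$

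For $\gamma$ near 1, the threshold is far from monotone in $\lambda$. It has order $(1-\gamma)^{1/2}$ for fixed $\lambda<1$, falls to order $1-\gamma$ at $\lambda=\gamma$, and rises to order $(1-\gamma)^{1/3}$ at $\lambda=1$.

In two regimes, a single formula gives the leading constant. Define
$$A(\gamma,\lambda)=(1+\gamma\lambda)\sqrt{(1-\gamma^2)(1-\gamma^2\lambda^2)} .$$

**Theorem 2.** *We have $\alpha_{\rm to}/A\to1$ along every sequence of parameters with $\gamma\to1$ and $\lambda<1$ such that either*

*(a) $(1-\lambda)/(1-\gamma)\to\infty$, or*

*(b) $(1-\lambda)/(1-\gamma)\to0$ and $(1-\gamma)\log(1-\lambda)\to0$.*

*In particular, $\alpha_{\rm to}\sim\sqrt{2(1-\gamma)(1-\lambda)(1+\lambda)^3}$ for each fixed $\lambda<1$.*

Both theorems are proved in Appendix B. In regime (b), the extremal construction is built on the example of Section 3. In regime (a), it uses a feature that switches between long constant stretches and long stretches of alternating sign.

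### 4.2 Comparison to Accumulate TD(λ)

**Theorem 3.** *For all $\lambda\in[0,1]$,*
$$\tfrac16(1-\gamma)^{1/2}(1-\gamma\lambda)^{3/2}\le\alpha_{\rm acc}\le C(1-\gamma)^{1/2}(1-\gamma\lambda)^{3/2}.$$

The proof is in Appendix C. Under the condition of Theorem 1(b), it follows that
$$\frac{\alpha_{\rm to}}{\alpha_{\rm acc}}=\Theta\Big(\frac1{1-\gamma\lambda}\Big).$$
At $\lambda=1$ the ratio is $\Theta((1-\gamma)^{-5/3})$.

The lower bounds in Theorems 1–3 hold for arbitrary streams. Each upper bound is witnessed by a finite irreducible MRP with zero rewards and at most three features, on which the weights are almost surely unbounded. The theorems therefore remain true if safety is required only on finite MRPs, and they involve no off-policy sampling.

## 5. Does True Online TD(λ) Dominate?

A larger worst-case threshold does not imply faster learning on each task. To compare learning speed, we follow the random-MRP experiments of van Seijen et al. (2016). The mean squared error is averaged over the time steps of early learning and divided by the initial error.

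### 5.1 The Three-Corridor Task

Let $\gamma=1$, let $L$ be a large integer, and put $b=(160\ln L)^{-1/2}$. Each episode picks one of three corridors uniformly at random, passes through its states $j=0,\dots,3L-1$, and terminates. There are three features. In corridor $i$ only feature $i$ can be nonzero, and it takes the following values.

| Corridor | Feature value at position $j$ |
|---|---|
| 1 | $1$ for $j=0$, then $0$ |
| 2 | $L^{-1/2}$ for $j<L$, then $0$ |
| 3 | $b/2$ for $j<L$; $\;b$ for $L\le j\le2L$; $\;b(3L-j)/L$ for $j>2L$ |

All rewards are zero, and the initial weights are $\theta_{\rm init}=(1,1,L^{-2})$. Equivalently, the weights may start at zero, with rewards $R_{t+1}=\theta_{\rm init}^\top(\phi_{t+1}-\phi_t)$.

All states are visited equally often in expectation. The mean squared error is therefore proportional to $\mathcal E(\theta)=\sum_s(\theta^\top\phi(s))^2$. Let $\mathrm{Err}_N$ be the expected average of $\mathcal E(\theta_t)/\mathcal E(\theta_{\rm init})$ over all time steps of the first $N$ episodes.

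**Theorem 4.** *Let $L$ be sufficiently large and $1\le N\le L/(160000\ln L)$. On the three-corridor task:*

*(a) accumulate TD(1) with $\alpha=1$ has $\mathrm{Err}_N\le3/N+1/L$;*

*(b) true online TD(λ) has $\mathrm{Err}_N\ge2/5$ for every $\alpha>0$ and every $\lambda\in[0,1]$.*

The proof is in Appendix D.

### 5.2 Discussion

Each corridor excludes part of the parameter space. Corridor 1 excludes $\alpha\ge2$. Corridor 2 is learned quickly only if the step-size times the trace length is of order $L$. Corridor 3 triggers the momentum effect once that product exceeds a constant multiple of $\log L$. Accumulate TD(1) has no momentum term and meets all three requirements.

The task is built for this purpose and does not contradict the published experiments. It shows that dominance is not a property of the algorithm alone, even when the value function is exactly representable and the rewards are noiseless.

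The metric counts predictions made during an episode, and this matters at $\lambda=1$. There the weights at the end of an episode equal those of Monte Carlo learning, and the large errors occur only inside episodes.

## 6. Related Work

### 6.1 True Online Methods

The closest work is van Seijen et al. (2016), which supports robustness and dominance with small examples and experiments. Van Seijen (2016) carries the one-state argument over to non-linear approximation. Van Hasselt and Sutton (2015) derive related exact equivalences between forward and backward views. These papers do not give worst-case stability thresholds.

SwiftTD (Javed et al., 2024) adds to true online TD(λ) a cap on the step-size-weighted squared feature norm, together with step-size adaptation. Theorem 1 shows that a cap independent of $\gamma$ cannot ensure stability by itself. We do not analyze the adaptive components.

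### 6.2 Stability of TD Learning

Tsitsiklis and Van Roy (1997) proved on-policy convergence of TD(λ) with decreasing step-sizes. The finite-time bounds of Bhandari et al. (2018) use a projection under Markov sampling. Those of Srikant and Ying (2019) require a step-size that depends on the problem, including its mixing time.

Recent analyses of TD(0) use decreasing schedules (Lee and Orabona, 2026; Li et al., 2026), or problem-independent constant step-sizes with independent samples (Kobeissi and Berthier, 2026). Tamar et al. (2014) compare the norms of single updates of standard and implicit TD(λ). We know of no earlier matching bounds on how the safe step-size depends on $\lambda$, for either trace.

### 6.3 Origin of the Techniques

Schapire and Warmuth (1996) proved loss bounds on arbitrary sequences for a modified TD(λ) algorithm. Our lower bounds follow their general plan of combining a squared-norm potential with contraction of the λ-return. The potential argument for least-mean-squares updates is classical (Cesa-Bianchi et al., 1996; Hassibi et al., 1996).

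The auxiliary weights in Lemma 1 are the forward-view weights of van Seijen et al. (2016). A feature that doubles between successive states also appears in the divergence example of Tsitsiklis and Van Roy (1996), where the cause is the sampling distribution. The reflection and cone arguments in Lemma 4 are standard tools for matrix products.

## 7. Conclusions

Outside an exponentially small neighbourhood of $\lambda=1$, true online TD(λ) enlarges the safe step-size of accumulate TD(λ) by a factor of the order of the trace length, and by no more. No positive step-size is safe for all discount factors. On individual tasks, the tuned method can be slower than accumulate TD(λ) by an arbitrarily large factor.

We have not determined the leading constant of $\alpha_{\rm to}$ outside the regimes of Theorem 2, nor the leading constant of $\alpha_{\rm acc}$. The exact location of the transition between parts (b) and (c) of Theorem 1 also remains open.

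## Appendix A. Reduction to Single Episodes

In Appendices A–C, rewards are zero and $\gamma<1$. Put $v_t=\theta_{t-1}^\top\phi_t$. For an episode of length $T$ we have $v_T=0$, and we define
$$F=\big(\|\theta_T\|^2-\|\theta_0\|^2\big)/\alpha .$$
Norms, inner products and unlabelled sums of scalar sequences run over $0\le t<T$. We often use Young's inequality: convolution with a sequence has operator norm at most the sum of its absolute values.

### A.1 Formulas for F

Define the λ-returns $G_t$ and the errors $g_t=G_t-v_t$ by $G_T=0$ and
$$G_{t-1}=\gamma(\lambda G_t+\mu v_t)=\gamma(G_t-\mu g_t),\qquad0\le t\le T.\tag{3}$$
Thus $G_{T-1}=0$, $g_T=0$ and $g_t=\gamma v_{t+1}-v_t+\beta g_{t+1}$.

**Lemma 1.** *For true online TD(λ), put $m_t=z_t^\top\phi_{t+1}$, $E_0=g_0$ and*
$$E_{t+1}=g_{t+1}-m_tg_t-\alpha(\phi_t^\top\phi_{t+1})E_t .\tag{4}$$
*Then*
$$F=\sum_t\Big(2G_tE_t-(2-\alpha\|\phi_t\|^2)E_t^2\Big).\tag{5}$$

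*Proof.* The weight update can be written as
$$\Delta_t=\alpha(\gamma v_{t+1}-v_t)e_t-\alpha(\phi_t^\top\Delta_{t-1})\phi_t ,\tag{6}$$
where $\phi_t^\top\Delta_{t-1}=\theta_t^\top\phi_t-v_t$. Put $\vartheta_t=\theta_t+g_tz_t$, so that $\vartheta_0=\theta_0$ and $\vartheta_T=\theta_T$. By (6) and (1),
$$\vartheta_{t+1}=\theta_t+\alpha g_te_t-\alpha(\theta_t^\top\phi_t-v_t)\phi_t=\vartheta_t+\alpha(G_t-\vartheta_t^\top\phi_t)\phi_t .$$
Taking the inner product with $\phi_{t+1}$ shows that $G_t-\vartheta_t^\top\phi_t$ satisfies (4). It equals $g_0$ at $t=0$, so it equals $E_t$. Summing $\|\vartheta_{t+1}\|^2-\|\vartheta_t\|^2$ gives (5). ∎

Below, $c_t=\bar e_t^\top\phi_{t+1}$ and $c_{-1}=0$. Note that $|c_t|\le\|\bar e_t\|\le\ell$.

**Lemma 2.** *For accumulate TD(λ), put $a_T=d_T=0$ and*
$$d_t=\delta_t+\beta d_{t+1},\qquad a_t=\gamma a_{t+1}-(1+\gamma\alpha c_t)\delta_t .\tag{7}$$
*Then $F=\sum_t\big(2a_td_t+\alpha(2\beta c_{t-1}+\|\phi_t\|^2)d_t^2\big)$. In particular, $|F-2\langle a,d\rangle|\le2\eta\|d\|^2$.*

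*Proof.* The values $\theta_t^\top\phi_t$ satisfy the recursion for $a_t$, so the two sequences agree. The vectors $\vartheta_t=\theta_t+\alpha\beta d_t\bar e_{t-1}$ satisfy $\vartheta_0=\theta_0$, $\vartheta_T=\theta_T$ and $\vartheta_{t+1}=\vartheta_t+\alpha d_t\phi_t$. Sum the changes of $\|\vartheta_t\|^2$, and use $2\beta\ell+1\le2\ell$. ∎

**Lemma 3.** *For any numbers $v_0,\dots,v_{T-1}$, we have $2\langle v,g\rangle\le-\|g\|^2-\kappa\|v\|^2$.*

*Proof.* By (3), $G_t=\gamma\mu\sum_{k>t}\beta^{k-t-1}v_k$. Hence $\|G\|\le(1-\kappa)\|v\|$. Now use $2\langle v,g\rangle=\|G\|^2-\|v\|^2-\|g\|^2$. ∎

### A.2 From the Sign of F to Safety

On an infinite stream, let $\theta_t^\circ$ be the weight vector obtained at time $t$ when $\phi_t$ is replaced by 0. This is the final weight vector of an episode. For true online TD(λ),
$$\theta_t=\theta_t^\circ+\alpha\gamma v_te_{t-1}.\tag{8}$$
The same holds for accumulate TD(λ) with $\bar e_{t-1}$.

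For $\alpha\le2$, (1) gives $\|e_t\|\le\ell$ and $\|z_t\|\le\eta-\alpha$. If $F\le0$ on all episodes, then (8) gives $\|\theta_t\|\le\|\theta_0\|+\eta\|\theta_{t-1}\|$. So for either method:
$$\text{if }\eta<1\text{ and }F\le0\text{ on all episodes, then }\alpha\text{ is safe.}\tag{9}$$

For the other direction, note that Lemmas 1 and 2 express $F$ as a polynomial $F(\phi,v)$ in the features and in $v_0,\dots,v_{T-1}$. For accumulate TD(λ), this uses $\delta_t=\gamma v_{t+1}-v_t-\alpha c_{t-1}\delta_{t-1}$.

We can evaluate this polynomial at numbers $v_t$ that do not come from a run. The recursions can also be solved for $v$. We may therefore prescribe $E$ in Lemma 1, or $\delta$ in Lemma 2, in place of $v$.

**Lemma 4.** *For either method, suppose that $F(\psi,v)>0$ for some $\psi_0,\dots,\psi_{T-1}$ in the unit ball of $\mathbb R^k$ and some numbers $v_0,\dots,v_{T-1}$. Then $\alpha$ is not safe. The weights are almost surely unbounded on a finite, irreducible, aperiodic MRP with $k+1$ features and zero rewards, for a suitable initial state and initial weight vector.*

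*Proof.* *Step 1: an expanding episode.* By (6), or by the formula for $\delta_t$ above, $\theta_t-\theta_0$ is a polynomial $D_t(\phi,v)$ that involves only $v_0,\dots,v_t$ and the features. Put $D_{-1}=0$ and $r_t=v_t-D_{t-1}(\psi,v)^\top\psi_t$. Run the method with
$$\theta_0=(1/\varepsilon,\,0),\qquad\phi_t=\big(\varepsilon r_t,\,(1-\varepsilon)\psi_t\big)\quad(t<T).$$
For small $\varepsilon>0$ these features lie in the unit ball. The values in this run satisfy $v_t^\varepsilon=r_t+D_{t-1}(\phi,v^\varepsilon)^\top\phi_t$. By induction on $t$, $v^\varepsilon_t\to v_t$ as $\varepsilon\to0$. Thus $F(\phi,v^\varepsilon)>0$ for some $\varepsilon$, which we now fix.

The episode acts on the weights by a matrix $M$, and $\|M\theta_0\|=\rho\|\theta_0\|$ with $\rho>1$.

*Step 2: an eigenvalue larger than one.* Let $U$ be a reflection, or the identity, with $UM\theta_0=\rho\theta_0$. The episode with features $U\phi_t$ acts by $UMU$. The two episodes in succession act by $B=(UM)^2$, which has the eigenvalue $\rho^2$.

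*Step 3: a continuing MRP.* Arrange the two episodes in a cycle, and follow each by $J$ states with zero features. Give the last state a self-loop of probability $1/2$. This chain is irreducible and aperiodic. Start it at the beginning of the first episode.

The weights do not change on transitions between zero-feature states. The trace at the end of either episode is a fixed affine function of the trace entering it, and it is then multiplied by at most $\beta^J$. All entering traces therefore tend to zero uniformly as $J\to\infty$. Consequently, the matrices $B_i$ of the successive laps tend to $B$, uniformly in $i$ and in the sample path.

Split the weight space into the invariant subspaces $X$ and $Y$ of $B$ for eigenvalues of modulus $>1$ and $\le1$. For some $s>0$ there are norms on them with $|Bx|\ge(1+4s)|x|$ and $|By|\le(1+s)|y|$. Use the norm $\max(|x|,|y|)$ on $X\oplus Y$, and choose $J$ so that $|B_i-B|\le s$.

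Each $B_i$ then preserves the cone $|y|\le|x|$, and on this cone it multiplies $|x|$ by at least $1+3s$. Any nonzero initial vector in $X$ grows geometrically from lap to lap. ∎

The episode with $T=1$ and $\phi_0=1$ has $\theta_1=(1-\alpha)\theta_0$. By Lemma 4,
$$\alpha_{\rm to}\le2,\qquad\alpha_{\rm acc}\le2 .\tag{10}$$

## Appendix B. Proofs of Theorems 1 and 2

### B.1 Proof of Theorem 1(a)

Put $n_t=g_t-E_t$. For $\alpha<1$, (4) gives $\|n\|\le(\eta-\alpha)\|g\|+\alpha\|g-n\|$, and hence
$$\|n\|\le\frac{\eta}{1-\alpha}\|g\| .\tag{11}$$
Let $\alpha\le\frac16\sqrt{h/\ell}$, that is, $\eta\le\sqrt\kappa/6$. Then $\alpha\le1/6$ and $\|n\|\le\sqrt\kappa\,\|g\|/5$. By (5) and Lemma 3,
$$\begin{aligned}F&\le2\langle v+n,\,g-n\rangle+\alpha\|g-n\|^2\\&\le-\|g\|^2-\kappa\|v\|^2+2\|v\|\|n\|+2\|n\|\|g\|+\alpha\|g-n\|^2\\&\le\Big(-1+\frac1{25}+\frac25+\frac6{25}\Big)\|g\|^2\le0 .\end{aligned}$$
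Here we used $2\|v\|\|n\|-\kappa\|v\|^2\le\|n\|^2/\kappa$. Now apply (9). ∎

### B.2 Proof of Theorem 2(a)

In this regime $\kappa\to0$. We prove the uniform estimate
$$\alpha_{\rm to}=A\,\big(1+O(\kappa^{1/4})\big)\qquad\text{as }\kappa\to0 .\tag{12}$$
All implied constants are absolute.

Assume $\kappa\le1/256$ and $\alpha=rA$ with $0<r\le2$. Since $A\le4\sqrt{h/\ell}$, we have $\eta\le8\sqrt\kappa\le1/2$. Also $\mu>0$ and $\gamma\ge1-\kappa$. Put
$$p=\frac{\alpha}{1-\beta^2},\qquad\xi_t=(1-\beta^2)c_t-\beta,\qquad Q=\|g\|^2+\kappa\|G\|^2 .$$
Then $p\le\eta$ and $p^2=r^2(1+\gamma)(1+\beta)\kappa$.

**Lemma 5.** *There is $b_0\ge0$, depending only on $\alpha,\gamma,\lambda$, such that for all features in the unit ball and all $v$,*
$$F=-(1+\beta)\|g\|^2-2\kappa\|G\|^2-2p\sum_t\xi_tG_tg_t-b_0G_{-1}^2+O(\sqrt\kappa\,Q).$$

*Proof.* By (5) and (11),
$$F=2\langle G,g\rangle-2\langle G,n\rangle-2\|g\|^2+O(\sqrt\kappa\,Q).$$

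We first estimate $\langle G,n\rangle$. The vectors $\omega_t=z_t-\alpha\beta\bar e_{t-1}$ satisfy $\omega_0=0$ and $\omega_{t+1}=\beta\omega_t-\alpha\beta(z_t^\top\phi_t)\phi_t$. Hence $\|\omega_t\|\le\eta^2$. By (4),
$$n_{t+1}-\alpha c_tg_t=(\omega_t^\top\phi_{t+1})g_t-\alpha(\phi_t^\top\phi_{t+1})n_t .$$
This sequence has norm $O(\kappa\|g\|)$. By (3),
$$\Big(\sum_t(G_{t+1}-G_t)^2\Big)^{1/2}\le\mu\|g\|+\frac h\gamma\|G\|=O(\sqrt Q/\ell).\tag{13}$$
Using $\|G\|\le\sqrt{Q/\kappa}$ and $\alpha c_t=p\beta+p\xi_t$, we obtain
$$\langle G,n\rangle=p\beta\langle G,g\rangle+p\sum_t\xi_tG_tg_t+O(\sqrt\kappa\,Q).$$

Next, squaring (3) and summing gives
$$2\langle G,g\rangle=\mu\|g\|^2-\frac{1-\gamma^2}{\gamma^2\mu}\|G\|^2-\frac{G_{-1}^2}{\gamma^2\mu}.$$
The coefficient of $\|G\|^2$ has magnitude $\frac{1+\gamma}{\gamma}\cdot\frac{\kappa}{1-\kappa}=2\kappa(1+O(\kappa))$, and $2-\mu=1+\beta+O(\kappa)$. The lemma follows with $b_0=(1-p\beta)/(\gamma^2\mu)$. ∎

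*Safety for $r<1$.* We have $c_t^2\le\|\bar e_t\|^2$ and $\|\bar e_{t+1}\|^2\le\beta^2\|\bar e_t\|^2+2\beta c_t+1$. Expanding $\xi_t^2$ and applying both bounds gives
$$\xi_t^2\le1+(1-\beta^2)\big(\|\bar e_t\|^2-\|\bar e_{t+1}\|^2\big).$$
Multiply by $G_t^2$ and sum by parts. Since $\|\bar e_t\|\le\ell$ and $G_0^2\le\sum_t|G_{t+1}^2-G_t^2|$, (13) yields
$$\sum_t\xi_t^2G_t^2\le\|G\|^2+4\ell\sum_t|G_{t+1}^2-G_t^2|=\|G\|^2+O(Q/\sqrt\kappa).$$
Therefore
$$2p\Big|\sum_t\xi_tG_tg_t\Big|\le r(1+\beta)\|g\|^2+r(1+\gamma)\kappa\sum_t\xi_t^2G_t^2\le r\big((1+\beta)\|g\|^2+2\kappa\|G\|^2\big)+O(\sqrt\kappa\,Q).$$
Lemma 5 now gives $F\le(r-1+O(\sqrt\kappa))Q$. By (9), $\alpha$ is safe when $1-r$ exceeds a constant multiple of $\sqrt\kappa$.

*Divergence for $r>1$.* Divide time into blocks of length $\lceil\ell\kappa^{-1/4}\rceil$. Let $\sigma_t$ equal $+1$ and $-1$ on alternate blocks. Take scalar features with $\psi_0=1$ and $\psi_{t+1}=\sigma_t\psi_t$.

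For $t\le T-2$ we have $c_t=\sigma_t(1+\beta c_{t-1})$. Within a block, this recursion contracts at rate $\beta$ to $(\sigma_t+\beta)/(1-\beta^2)$. So $|\xi_t-\sigma_t|\le4\beta^j$ at position $j$ of a block, and the long-run average of $|\xi_t-\sigma_t|$ is at most $4\kappa^{1/4}$.

Put $q=p/(1+\beta)$ and prescribe
$$G_{-1}=1,\qquad G_t=G_{t-1}-\mu q\sigma_t\quad(0\le t\le T-2),\qquad G_{T-1}=0 .$$
Since $\gamma\mu>0$, (3) determines numbers $v_t$ that have these returns. For $t\le T-2$,
$$G_t=1+O(\kappa^{1/4}),\qquad g_t=\frac{G_t-G_{t-1}/\gamma}{\mu}=-q\sigma_t+O(\kappa).$$
The remaining term $g_{T-1}$ is bounded independently of $T$. Lemma 5 gives
$$\liminf_{T\to\infty}\frac FT\ge-(1+\beta)q^2-2\kappa+2pq-O(\kappa^{5/4})=2\kappa\big(r^2-1-O(\kappa^{1/4})\big).$$
This is positive when $r-1$ exceeds a constant multiple of $\kappa^{1/4}$. Lemma 4 completes the proof of (12). ∎

### B.3 Large Momentum and Theorem 1(b)

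**Lemma 6.** *Let $\gamma\ge3/4$. Suppose a stream $\psi$ has $\psi_\tau=0$ for some $\tau\ge1$, and that for some $J$,*
$$H:=\mu\sum_{j=1}^J\gamma^j\,m_\tau m_{\tau+1}\cdots m_{\tau+j-1}>10 .$$
*Then $\alpha$ is not safe for true online TD(λ).*

*Proof.* Take $T=\tau+J+1$. Prescribe $E_{\tau-1}=-2$, $E_\tau=1$ and $E_t=0$ otherwise. Since $\psi_\tau=0$, (4) gives $g_\tau=1$ and $g_{\tau+j}=m_\tau\cdots m_{\tau+j-1}$ for $1\le j\le J$.

By (3), $G_\tau=-H$ and $G_{\tau-1}=-\gamma(H+\mu)$. Then (5) gives $F\ge(4\gamma-2)H-10>0$. Apply Lemma 4. ∎

**Lemma 7.** *For each $\varepsilon\in(0,1]$ there are $k_\varepsilon,\ell_\varepsilon>0$ such that $\alpha_{\rm to}\le(4+\varepsilon)/\ell$ whenever $\ell\ge\ell_\varepsilon$ and $\mu\ge e^{-k_\varepsilon\ell}$.*

*Proof.* Let $\alpha=(4+\varepsilon)/\ell$. Take $\psi_t=1/2$ for $t<\tau$, $\psi_\tau=0$, and $\psi_t=1$ for $t>\tau$.

By (1), $z_\tau\to2u/(4+u)$ as $\tau\to\infty$, where $u=(4+\varepsilon)\beta$. For large $\ell$ we can therefore choose $\tau$ with $1+\varepsilon/10\le z_\tau\le2$.

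From then on, while $z_t\in[1,2]$, each step lowers $z_t$ by an amount between 0 and $7/\ell$. So $m_t=z_t\ge1+\varepsilon/20$ for the next $J=\lfloor\varepsilon\ell/140\rfloor$ steps. Since $\gamma\ge1-1/\ell$, we get $H\ge\mu(1+\varepsilon/40)^J$ for large $\ell$. This exceeds 10 if $k_\varepsilon$ is small and $\ell_\varepsilon$ is large. Apply Lemma 6. ∎

*Proof of Theorem 1(b).* By (12), there is $\kappa_0>0$ such that $\alpha_{\rm to}\le2A\le8\sqrt{h/\ell}$ whenever $\kappa\le\kappa_0$.

Suppose $\kappa>\kappa_0$. Then $\sqrt{h/\ell}\ge\sqrt{\kappa_0}/\ell$, so it suffices to prove $\alpha_{\rm to}=O(1/\ell)$. Use Lemma 7 with $\varepsilon=1$, and set $c_*=k_1\kappa_0$. The hypothesis gives $\mu\ge e^{-c_*/h}\ge e^{-k_1\ell}$. If $\ell\ge\ell_1$, then $\alpha_{\rm to}\le5/\ell$. Otherwise (10) gives $\alpha_{\rm to}\le2\ell_1/\ell$. ∎

### B.4 Small Momentum and Theorem 2(b)

**Lemma 8.** *Let $\alpha\le1$, $B\ge1$, $0<q<1$ and $K=B/q$. Suppose that $|m_t\cdots m_{t+j-1}|\le B(1-q)^j$ for all streams and all $t,j$. If $K\mu\le h/4$, then $\alpha$ is safe for true online TD(λ).*

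*Proof.* Solving (4) for $g$ gives $\|g\|\le2K\|E\|$. By (3), $\|G\|\le(\mu/h)\|g\|\le\|E\|/2$. Hence $F\le2\|G\|\|E\|-\|E\|^2\le0$ on all episodes, and so $\|\theta^\circ_t\|\le\|\theta_0\|$.

By (8),
$$v_{t+1}=m_tv_t+(\theta_t^\circ)^\top\phi_{t+1}+\alpha\gamma\mu\,v_t\,e_{t-1}^\top\phi_{t+1}.\tag{14}$$
We have $m_0=0$ and $\|e_{t-1}\|\le1/h$. Thus $V=\max_{t\le T}|v_t|$ satisfies $V\le K(\|\theta_0\|+\mu V/h)$, which gives $V\le\frac43K\|\theta_0\|$ for every $T$. By (8), the weights are bounded. ∎

*Proof of Theorem 2(b).* In this regime $\ell\sim1/h$ and $A\sim4/\ell\sim2(1-\beta^2)$. Fix $\varepsilon\in(0,1)$. Eventually $\mu\ge e^{-k_\varepsilon\ell}$, so Lemma 7 gives $\alpha_{\rm to}\le(4+\varepsilon)/\ell$.

For $\alpha=2(1-\varepsilon)(1-\beta^2)$, Proposition 1 gives $|m_t|\le1-\varepsilon/2$. Since $\mu/h\to0$, Lemma 8 eventually applies with $K=2/\varepsilon$, and this $\alpha$ is safe. Now let $\varepsilon\to0$. ∎

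### B.5 Proof of Theorem 1(c)

*Lower bound.* Let $\alpha=h^{1/3}/3$, and put
$$S_t=\|\alpha e_{t-1}\|^2,\qquad y_t=\alpha e_{t-1}^\top\phi_t,\qquad u_t=1-\beta y_t .$$
By (1), $\alpha e_t=z_t+\alpha u_t\phi_t$. Hence
$$S_{t+1}\le\beta^2S_t+\alpha\big(1-\beta^2y_t^2-(1-\alpha)u_t^2\big).$$
In particular, $S_t\le\alpha/h$. We also have $S_t\ge y_t^2$ and $(1-\beta^2)(1/\alpha-1)\ge18\alpha^2$, so
$$(1+18\alpha^2)y_t^2+(1-\alpha)u_t^2\le1+(S_t-S_{t+1})/\alpha .\tag{15}$$

Since $m_t=y_{t+1}-\alpha u_t\phi_t^\top\phi_{t+1}$, the Cauchy–Schwarz inequality gives
$$m_t^2\le\Lambda\big((1+18\alpha^2)y_{t+1}^2+(1-\alpha)u_t^2\big),\qquad\Lambda=\frac1{1+18\alpha^2}+\frac{\alpha^2}{1-\alpha}.$$
Because $\alpha\le1/3$, we have $\Lambda\le1-6\alpha^2+\frac32\alpha^2\le(1-\alpha^2)^2$.

Summing (15) over $j+1$ consecutive steps shows that any $j$ consecutive values of $m_t^2$ add up to at most $\Lambda(j+1+1/h)$. By the inequality of arithmetic and geometric means,
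$$|m_t\cdots m_{t+j-1}|\le\Lambda^{j/2}\Big(1+\frac{1+1/h}{j}\Big)^{j/2}\le e^{1/h}(1-\alpha^2)^j .$$
Lemma 8 applies if $\mu\le h^{5/3}e^{-1/h}/36$. This follows from $\mu\le e^{-5/h}$, because $e^{4x}\ge36x^{5/3}$ for $x\ge1$.

*Upper bound.* Let $\alpha=C_1h^{1/3}$, with $C_1$ a large absolute constant. If $\alpha>1/2$, then (10) gives $\alpha_{\rm to}\le4\alpha$. So assume $\alpha\le1/2$. Then $h$ is small, and $1-\beta\le2h$ because $\mu\le h$.

Put $b=1-\alpha/4$ and $k=1-\alpha b^2$. Consider the four-state cycle with features
$$(1,0),\quad(b,0),\quad(0,1),\quad(0,b).$$
Recursion (1) is a contraction, so $z_t$ converges to a unique periodic orbit. On this orbit, let $\zeta$ be the first coordinate of $z_t$ when $\phi_t=(1,0)$. Following one lap gives
$$\zeta=\beta^4k\big((1-\alpha)\zeta+\alpha\big)+\beta^3\alpha b,\qquad\text{so}\qquad\zeta\ge\frac{k+b}{k+b^2+(\beta^{-4}-1)/\alpha}.$$
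At such a time, $m_{t-1}=\zeta/\beta$ and $m_t=b\zeta$. By symmetry, the same two values occur for the second coordinate.

We have $k\le1-3\alpha/4\le b^3$, and therefore
$$b(k+b)^2-(k+b^2)^2=(1-b)(b^3-k^2)\ge\frac\alpha4\cdot\frac{15\alpha}{32}.$$
Since $1\le k+b^2\le2$ and $h/\alpha=\alpha^2/C_1^3$, it follows for large $C_1$ that
$$\gamma^2m_{t-1}m_t\ge\gamma^2b\zeta^2\ge\Big(1+\frac{\alpha^2}{40}\Big)\big(1-O(h/\alpha)\big)>1 .\tag{16}$$

Suppose $\lambda<1$. Insert one zero feature vector after the first lap, at time $\tau=4$. All $m_t$ with $t\ge\tau$ are positive, and they converge to their periodic values. By (16), the sum $H$ in Lemma 6 tends to infinity with $J$. So $\alpha$ is not safe.

Suppose $\lambda=1$. Run the cycle itself from $\theta_0=(1,1)$. In every episode the returns $G_t$ vanish, so the proof of Lemma 1 gives $\theta_t^\circ=P_{t-1}\cdots P_0\theta_0$. This vector has positive coordinates, and $m_t\ge0$. By (14), $v_{t+1}>m_tv_t\ge0$ for all $t$. By (16), $v_t$ grows exponentially, so $\alpha$ is not safe. ∎

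## Appendix C. Proof of Theorem 3

*Lower bound.* The condition $\alpha\le\frac16\sqrt{h/\ell^3}$ says that $x:=\eta\ell\le\sqrt\kappa/6$. Apply Lemma 3 with the sequence $a$ of Lemma 2 in place of $v$. By (7), the corresponding errors are $g=d+n$, where
$$n_t=\gamma\alpha\sum_{k=t}^{T-1}\beta^{k-t}c_k\delta_k,\qquad\|n\|\le\eta\ell\|\delta\|\le2x\|d\| .$$
Lemmas 2 and 3 give
$$F\le-\|g\|^2-\kappa\|a\|^2+2\|a\|\|n\|+2\eta\|d\|^2\le\Big(-(1-2x)^2+\frac{4x^2}\kappa+2x\Big)\|d\|^2 .$$
The bracket is at most $-\frac49+\frac19+\frac13=0$. Apply (9).

*Upper bound.* Let $\alpha=23\sqrt{h/\ell^3}$, so that $\eta=23\sqrt{h/\ell}$. If $\eta>1/5$, then $1/\ell\ge\sqrt{h/\ell}>1/115$. In that case $\sqrt{h/\ell^3}>115^{-2}$, and (10) suffices. So assume $\eta\le1/5$. This implies $h\le\sqrt{h/\ell}\le1/115$.

Let the scalar features repeat the pattern $1,1,0$. Before the end of the episode, $c_t=0$ for $t\equiv1\pmod3$. For $t\equiv0$, the values $c_t$ converge geometrically to
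$$\hat c=\frac{1+\beta^2}{1-\beta^3}\in[2\ell/3,\ \ell].$$
Put $\chi=\gamma\alpha\hat c\in[\eta/3,\eta]$, and prescribe that $\delta$ repeats $(-1,\,1+\chi/2,\,0)$. Then $f_t=(1+\gamma\alpha c_t)\delta_t$ converges geometrically to the pattern $(-1-\chi,\,1+\chi/2,\,0)$.

The recursions (7) contract backwards in time. So $a$ and $d$ differ from their 3-periodic solutions by sequences whose absolute sums are bounded independently of $T$. The periodic solutions have means
$$\bar a=\frac{\chi}{6h},\qquad\bar d=\frac{\ell\chi}{6}.$$

The periodic patterns of $\delta$ and $f$ have mean square at most $\frac23(1+\chi)^2\le1$. For $s\in[0,1]$ we have $|1-se^{\pm2\pi i/3}|\ge1$. By the discrete Fourier transform, the periodic solutions for $a-\bar a$ and $d-\bar d$ also have mean square at most 1. Lemma 2 gives
$$\liminf_{T\to\infty}\frac FT\ge2(\bar a\bar d-1)-2\eta(\bar d^2+1)=\frac{\ell\chi^2}{18h}(1-\eta\kappa)-2-2\eta\ge\frac{529}{162}\cdot\frac45-\frac{12}5>0 .$$
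By Lemma 4, $\alpha$ is not safe. ∎

## Appendix D. Proof of Theorem 4

An episode in corridor $i$ changes only the weight $\theta[i]$, so within an episode we treat all quantities as scalars. For large $L$,
$$\mathcal E(\theta)=\theta[1]^2+\theta[2]^2+W\theta[3]^2\qquad\text{with }1\le W\le L .$$
Hence $2\le\mathcal E(\theta_{\rm init})\le2+L^{-3}$. The hypothesis on $N$ says that $N\le b^2L/1000$.

**Part (a).** Each step multiplies the active weight by $1+\bar e_t(\phi_{t+1}-\phi_t)$. In corridors 1 and 2, one of these factors is 0 and the others are 1. So each of the first two weights equals 1 until it becomes 0, during the first visit to its corridor.

In corridor 3, the upward step has the factor $1+Lb^2/4\le L$. Since $\bar e_t\le3Lb$, all other factors lie in $[1-3b^2,1]\subset[0,1]$. The product over the whole episode is at most
$$\exp\Big(\sum_t\bar e_t(\phi_{t+1}-\phi_t)\Big)=\exp\Big(-\sum_t\phi_t^2\Big)\le1 .$$
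Therefore $|\theta[3]|\le1/L$ at all times.

A given corridor is unvisited after $k$ episodes with probability $(2/3)^k$. Hence
$$\mathrm{Err}_N\le\frac1N\sum_{k\ge0}(2/3)^k+\frac1L=\frac3N+\frac1L .$$

**Part (b).** Put $\sigma=\alpha b^2$ and $\ell_L=\sum_{i<L}\lambda^i$. We distinguish three cases.

*Case 1: $\alpha\ge2$.* A visit to corridor 1 multiplies $\theta[1]$ by $1-\alpha$. Thus $\mathcal E\ge1$ at all times, and $\mathrm{Err}_N\ge2/5$.

*Case 2: $\alpha<2$ and $\sigma\ell_L\le100$.* By (2), the weight changes in corridor 2 only at step $L-1$. There it is multiplied by $1-\alpha e_{L-1}L^{-1/2}$. By (1), $0\le e_{L-1}\le\ell_LL^{-1/2}$. Moreover,
$$\frac{\alpha\ell_L}{L}\le\frac{100}{b^2L}\le\frac1{10N}.$$
So $\theta[2]\ge0.9$ throughout the first $N$ episodes. This gives $\mathrm{Err}_N\ge0.81/(2+L^{-3})\ge2/5$.

*Case 3: $\alpha<2$ and $\sigma\ell_L>100$.* Then $\sigma L>100$ and $1-\lambda<\sigma/100$. Also $\sigma<2b^2\le1/16$. With probability $1/3$ the first episode uses corridor 3, and we consider this event.

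Put $x_t=bz_t$. For $t<L$, (1) reads $x_{t+1}=\lambda\big((1-\sigma/4)x_t+\sigma/2\big)$. Hence
$$x_L=\frac{2\big(1-(\lambda(1-\sigma/4))^L\big)}{1+4(1-\lambda)/(\lambda\sigma)}\in[1.85,\ 2].$$
For $L\le t<2L$ we have $x_{t+1}=\lambda\big(x_t-\sigma(x_t-1)\big)$. While $x_t\in[1,2]$, each step lowers it by an amount between 0 and $2\sigma$. With $J=\lfloor1/(8\sigma)\rfloor<L$, it follows that $x_t\ge1.6$ for $L\le t\le L+J$.

The first weight change occurs at the upward step, where
$$\Delta_{L-1}=\frac{x_L}{2\lambda}L^{-2}\ge0.9\,L^{-2}.$$
For $L\le t\le L+J$ the TD error is zero, so (2) gives
$$\Delta_t=(1-\sigma)x_t\,\Delta_{t-1}\ge1.5\,\Delta_{t-1}.$$
Since $J+1\ge1/(16b^2)=10\ln L$ and $10\ln1.5>4$, the third weight reaches at least $\frac12\,(1.5)^{J+1}L^{-2}\ge L^2/2$. At that time $\mathcal E\ge L^4/4$.

The first $N$ episodes contain $3LN\le L^2$ steps, and $\mathcal E(\theta_{\rm init})\le3$. Therefore $\mathrm{Err}_N\ge L^2/36\ge2/5$. ∎
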